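# Open-Loop Riemannian Frank–Wolfe at a Face: Sharp Rates under a Curvature Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case convergence exponent of the Riemannian Frank–Wolfe method with steps $a/(k+a)$, $a\ge2$, when the unique minimizer of a smooth geodesically convex function lies in the relative interior of a totally geodesic face. The face is assumed to be sharp, which for polytopes means strict complementarity. Suppose that the sectional curvature is at most one, the face lies within distance $r\le\pi/2$ of the minimizer, and a Hölderian error bound holds with exponent $\theta\in(0,1/2]$. Then the primal error is $O(k^{-\alpha})$, where
$$\alpha=\min\{1/(1-\theta),\ \max\{1,\ ar\cot r\}\}.$$
Two-dimensional examples show that $\alpha$ cannot be increased for any $a$, $r$, $\theta$. On Hadamard manifolds the sharp exponent is $1/(1-\theta)$. Our main example is a strongly geodesically convex objective on a thin spherical polygon, for which we find the exact order of convergence from an open set of initial points. It shows that the Euclidean $O(k^{-2})$ rate of the schedule $2/(k+2)$ fails on arbitrarily small spherical quadrilaterals. For $r=\pi/2$ the polygon is a lune, and on this single problem $k$ times the primal error tends to an explicit positive constant for every $a\ge2$.

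**Keywords:** Riemannian optimization, Frank–Wolfe method, open-loop step sizes, lower bounds, sectional curvature

**MSC Classification:** 90C25, 90C30, 53C22

## 1 Introduction

We study how curvature limits the Frank–Wolfe method [7, 11] when its step sizes are fixed in advance [6]. For smooth geodesically convex problems, Weber and Sra [16] proved that the Riemannian Frank–Wolfe method (RFW) converges at rate $O(1/k)$. Chen [4] recently obtained faster rates for $\eta_k=a/(k+a)$. A Hölderian error bound (HEB) and a directional scaling condition give $O(k^{-1/(1-\theta)})$ for $a>2$. The set-scaling inequality of Scieur et al. [15] and a nonvanishing gradient give $O(k^{-a})$.

These results leave out minimizers inside a proper flat face, where directional scaling can fail [4, Remark 5.12]. In Euclidean space, this is a setting in which open-loop steps outperform line search. Line search can be essentially as slow as $1/k$ [3, 20]. In contrast, Bach [2] proved $O(k^{-2})$ for the schedule $2/(k+2)$ on polytopes, under strict complementarity and a positive definite Hessian. Nonasymptotic and affine-invariant versions appear in [17, 18], and Harks [10] gives related rates for variational inequalities. It is therefore natural to ask whether the rates of [4] extend to proper faces.

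Our first result is such an extension, with an exponent that depends on curvature. Let the sectional curvature be at most $K\ge0$. Suppose that the optimal face is sharp (Assumption 2) and lies within distance $r$ of the minimizer, with $\rho=\sqrt K\,r\le\pi/2$. Under an HEB, the primal error is $O(k^{-\alpha})$ for every $a\ge2$, where
$$\alpha=\alpha(a,\rho,\theta):=\min\Big\{\frac1{1-\theta},\ \max\{1,\ a\rho\cot\rho\}\Big\}.\tag{1}$$
Here $\rho\cot\rho=1$ at $\rho=0$, so nothing is lost on Hadamard manifolds. As in [2, 17], the proof identifies the face and treats normal and tangential errors separately.

Our main result is that (1) is exact. For each $r\in(0,\pi/2]$ we construct a strongly geodesically convex problem on the unit sphere $\mathbb S^2$ whose optimal face is an edge of length $2r$. For an open set of initial points, every $a\ge2$, and every choice of exact oracle solutions, the primal error satisfies
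$$h_k=\begin{cases}\Theta(k^{-2}),& ar\cot r\ge2,\\ \Theta(k^{-ar\cot r}),&1\le ar\cot r\le2,\\ \Theta(k^{-1}),& ar\cot r\le1.\end{cases}$$
For $r=\pi/2$ the last case applies to all $a$, and the log-adaptive rule of [19] has error $\Theta(\log k/k)$. A separate planar example shows that the exponent $1/(1-\theta)$ of [4, Theorem 4.4] is also sharp. Table 1 compares these results with earlier ones.

The mechanism is as follows. A Euclidean step toward a face multiplies the normal error by $1-\eta$. On the sphere, a step toward a point at distance $s$ multiplies it by about $1-\eta s\cot s$. If $ar\cot r<1$, repeated steps toward the vertices would violate the $O(1/k)$ bound. The Riemannian oracle, however, is nonlinear along the edge. We show that it stops returning vertices and settles at the distance $s$ for which $as\cot s=1$.

The factor $s\cot s$ is classical in comparison geometry [12], and it is known to slow gradient descent for spherical centers of mass [1]. We are not aware of an earlier Frank–Wolfe exponent that depends on sectional curvature. The lower bounds of [9] concern the curvature of the boundary of a Euclidean set, with line search or short steps. The $\Omega(1/k)$ bound of [11] needs the dimension to grow with $k$, and Pokutta [14] gives conditions under which a fixed Euclidean problem has error $o(1/k)$. The interaction between a period-two oscillation and a slow variable in our example resembles gradient descent at the edge of stability [5, 13], although we use no result from that literature.

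**Table 1.** Primal rates of open-loop Frank–Wolfe for smooth convex objectives. The last two rows hold from an open set of initial points.

| Geometry | Step rule | Main conditions | Primal rate |
|---|---|---|---|
| Euclidean polytope [2, 17] | $a=2$; $a=4$ | strong convexity; strict complementarity | $O(k^{-2})$ |
| Riemannian [16, 4] | $a\ge2$ | none | $O(1/k)$ |
| Riemannian [4] | $a>2$ | HEB; directional scaling | $O(k^{-1/(1-\theta)})$ |
| Curvature $\le K$ (Theorem 3.3) | $a\ge2$ | HEB; sharp face; $\rho\le\pi/2$ | $O(k^{-\alpha})$, sharp |
| Spherical polygon (Theorem 4.5) | $a\ge2$ | one strongly convex instance for each $r$ | $\Theta(k^{-\alpha(a,r,1/2)})$ |
| Spherical lune (Theorem 4.6) | any schedule in (9) | one strongly convex instance | $\Theta(\eta_k)$ |

Section 2 fixes the setting, and Section 3 proves the upper bound. The spherical examples are analyzed in Section 4. Section 5 completes the proof of sharpness, and Section 6 discusses what remains open.

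## 2 Problem setting and the optimal face

We use the framework of [4]. Let $\mathcal M$ be a connected, complete, finite-dimensional Riemannian manifold with distance $d$. A set is *weakly convex* if any two of its points are joined by at least one minimizing geodesic that stays in the set. Let $\mathcal X\subset\mathcal M$ be compact and weakly convex, with diameter $D>0$. We minimize $f$ over $\mathcal X$ and write $h=f-\min_{\mathcal X}f$.

**Assumption 1 (Regularity and error bound).** The function $f$ is $C^2$ near $\mathcal X$ and convex along every minimizing geodesic in $\mathcal X$. It has a unique minimizer $x^\star$. There are $c>0$ and $\theta\in(0,1/2]$ such that $d(x,x^\star)\le c\,h(x)^\theta$ for all $x\in\mathcal X$ near $x^\star$.

Let $G,L>0$ bound the norms of the gradient and Hessian of $f$ on $\mathcal X$. Let $\mathcal V(x)$ consist of the $v\in T_x\mathcal M$ for which $\operatorname{Exp}_x(\tau v)$, $0\le\tau\le1$, is a minimizing geodesic in $\mathcal X$. RFW computes
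$$v_k\in\arg\min_{v\in\mathcal V(x_k)}\langle\operatorname{grad}f(x_k),v\rangle,\qquad x_{k+1}=\operatorname{Exp}_{x_k}(\eta_kv_k).$$
We call $z_k=\operatorname{Exp}_{x_k}(v_k)$ the *oracle endpoint*. The Frank–Wolfe gap is $g(x)=-\min_{v\in\mathcal V(x)}\langle\operatorname{grad}f(x),v\rangle$, and we put $g_k=g(x_k)$ and $h_k=h(x_k)$. The method stops if $g_k=0$, which happens exactly when $x_k=x^\star$. RFW-OL($a$) denotes the choice $\eta_k=a/(k+a)$. For $a\ge2$ it satisfies [4, Lemmas 3.1–3.2 and Theorem 3.3]
$$g_k\ge h_k,\qquad h_{k+1}\le h_k-\eta_kg_k+\tfrac12LD^2\eta_k^2,\qquad h_k=O(1/k).\tag{2}$$

When $z$ is not in the cut locus of $x$, define
$$\Phi(x,z):=\langle\operatorname{grad}f(x),\operatorname{Log}_xz\rangle .$$
Such pairs form an open set on which $\operatorname{Log}$ is smooth. If $\mathcal X$ avoids the cut locus of $x^\star$, then $\Phi$ is $C^1$ near $\{x^\star\}\times\mathcal X$. For $x\in\mathcal X$ near $x^\star$, the oracle endpoints are then the minimizers of $\Phi(x,\cdot)$ over $\mathcal X$.

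**Assumption 2 (Sharp face).** The set $\mathcal X$ avoids the cut locus of $x^\star$, and the *optimal face* $F:=\{z\in\mathcal X:\Phi(x^\star,z)=0\}$ has the following properties.

1. $F$ is weakly convex, lies in a complete totally geodesic submanifold $\mathcal N$, and contains a neighborhood of $x^\star$ in $\mathcal N$.
2. There is $\gamma>0$ such that
$$\Phi(x^\star,z)\ge\gamma\,d(z,F),\qquad z\in\mathcal X.\tag{3}$$

We write $r_F:=\max_{z\in F}d(x^\star,z)$.

Unlike [4, Corollary 5.11], this assumption does not require $\mathcal N$ to contain $\mathcal X$. Consider a polytope in Euclidean space, hyperbolic space, or an open hemisphere. In a chart that maps geodesics to lines, $\Phi(x^\star,\cdot)$ is an affine function times a positive continuous function. Hence $F$ is a face, and (3) follows from Hoffman's bound. Assumption 2 then says that $x^\star$ lies in the relative interior of $F$, which is strict complementarity.

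**Lemma 2.1 (Face identification).** *Let $f$ be $C^2$ near $\mathcal X$, but not necessarily convex. Suppose that $\mathcal X$ avoids the cut locus of $x^\star\in\mathcal X$ and that (3) holds. For $x\in\mathcal X$ near $x^\star$, every oracle endpoint lies in $F$.*

*Proof.* For $x$ near $x^\star$, the gradient of $z\mapsto\Phi(x,z)-\Phi(x^\star,z)$ has norm at most $\gamma/2$ on $\mathcal X$. By weak convexity, this function is $\gamma/2$-Lipschitz on $\mathcal X$. If $z\in\mathcal X\setminus F$ and $p\in F$ is nearest to $z$, then $\Phi(x,z)-\Phi(x,p)\ge\frac\gamma2d(z,F)>0$. ∎

## 3 Fast rates under a curvature bound

Define
$$\kappa(s):=s\cot s\quad(0<|s|<\pi),\qquad\kappa(0):=1.$$
This function is smooth, even, and strictly decreasing on $[0,\pi)$. Throughout this section, Assumptions 1 and 2 hold, the sectional curvature of $\mathcal M$ is at most $K\ge0$, and $\sqrt K\,r_F\le\rho\le\pi/2$.

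### 3.1 Distance to the face and the Frank–Wolfe gap

**Lemma 3.1.** *There is $C>0$ such that, for $x\in\mathcal X$ near $x^\star$, $z\in F$, and $\eta\in[0,1]$,*
$$d\big(\operatorname{Exp}_x(\eta\operatorname{Log}_xz),F\big)\le\big[1-\eta\kappa(\rho)+C\eta\,(\eta+d(x,x^\star))\big]\,d(x,F).$$

*Proof.* Let $p\in F$ be nearest to $x$, and set
$$\Gamma(q):=\operatorname{Exp}_q(\eta\operatorname{Log}_qz)=\operatorname{Exp}_z((1-\eta)\operatorname{Log}_zq).$$
Every point $q$ on a minimizing geodesic from $x$ to $p$ satisfies $d(q,x^\star)\le2d(x,x^\star)$. Thus $\Gamma$ is smooth at $q$, and
$$\ell:=\sqrt K\,d(q,z)\le\rho+2\sqrt K\,d(x,x^\star)\le3\pi/4.$$
The minimizing geodesic from $p$ to $z$ is unique, so it lies in $F$ and $\Gamma(p)\in F$.

We have $D\Gamma(q)[\xi]=J(1-\eta)$, where $J$ is the Jacobi field along $\tau\mapsto\operatorname{Exp}_z(\tau\operatorname{Log}_zq)$ with $J(0)=0$ and $J(1)=\xi$. Its tangential part is linear in $\tau$. By Rauch's comparison theorem [12, Appendix A], $\|J^\perp(\tau)\|/\sin(\tau\ell)$ is nondecreasing on $(0,1]$. If $\ell=0$, the denominator is replaced by $\tau$. Since $\sin((1-\eta)\ell)\ge(1-\eta)\sin\ell$, the norm of $D\Gamma(q)$ is at most
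$$\frac{\sin((1-\eta)\ell)}{\sin\ell}=1-\eta\kappa(\ell)+O(\eta^2).\tag{4}$$
The ratio is read as $1-\eta$ at $\ell=0$, and the expansion is uniform for $\ell\le3\pi/4$. Since $\kappa$ is decreasing and Lipschitz on $[0,3\pi/4]$, integration from $x$ to $p$ gives the required bound on $d(\Gamma(x),\Gamma(p))$. ∎

When the distance to $F$ accounts for only part of the primal error, the interior-ball argument of [8] and [4, Proposition 5.8] can be applied inside $F$.

**Lemma 3.2.** *There is $\gamma_1>0$ such that $g(x)\ge\gamma_1h(x)^{1-\theta}$ for all $x\in\mathcal X$ near $x^\star$ with $h(x)\ge2G\,d(x,F)$.*

*Proof.* Assume $h(x)>0$, and let $p\in F$ be nearest to $x$. Then $h(p)\ge h(x)/2>0$. Fix $\beta>0$ below the injectivity radius at every point of $\mathcal X$, such that $F$ contains the closed ball of radius $\beta$ about $x^\star$ in $\mathcal N$.

For $x$ near $x^\star$ we have $d(p,x^\star)\le\beta$. The minimizing geodesic from $p$ to $x^\star$ lies in $F$, so its continuation lies in $\mathcal N$. The point $z$ at distance $\beta$ from $p$ along this geodesic therefore belongs to $F$. Convexity and the error bound give
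$$-\Phi(p,z)=-\frac{\beta\,\Phi(p,x^\star)}{d(p,x^\star)}\ge\frac{\beta\,h(p)}{d(p,x^\star)}\ge\frac\beta c\,h(p)^{1-\theta}.$$
Near $x^\star$, the function $\Phi$ is Lipschitz in its first argument, uniformly in $z\in\mathcal X$. Since $d(x,p)\le h(x)/(2G)$,
$$g(x)\ge-\Phi(x,z)\ge\frac\beta c\Big(\frac{h(x)}2\Big)^{1-\theta}-O(h(x)).$$
The first term dominates as $x\to x^\star$. ∎

### 3.2 Rate for the open-loop schedule

**Theorem 3.3 (Open-loop rate at a sharp face).** *Suppose that Assumptions 1 and 2 hold, the sectional curvature is at most $K\ge0$, and $\sqrt K\,r_F\le\rho\le\pi/2$. For every $a\ge2$, RFW-OL($a$) stops at $x^\star$ or satisfies $h_k=O(k^{-\alpha})$, with $\alpha$ given by (1).*

*Proof.* If $a\kappa(\rho)\le1$, the claim is contained in (2). Otherwise $\alpha=\min\{1/(1-\theta),a\kappa(\rho)\}\le2$.

By (2), compactness, and Assumption 1, we have $d(x_k,x^\star)=O(k^{-\theta})$. For large $k$, Lemmas 2.1 and 3.1 give
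$$d(x_{k+1},F)\le\big(1-a\kappa(\rho)/k+O(k^{-1-\theta})\big)\,d(x_k,F).$$
Hence $d(x_k,F)=O(k^{-a\kappa(\rho)})$.

Set $H_k:=k^\alpha h_k$. Because $\alpha\le a\kappa(\rho)$ and $\alpha(1-\theta)\le1$, there is $M$ such that, for large $k$, the inequality $H_k\ge M$ implies
$$h_k\ge2G\,d(x_k,F)\qquad\text{and}\qquad\gamma_1h_k^{1-\theta}\ge LD^2\eta_k.$$
In that case Lemma 3.2 and (2) yield
$$h_{k+1}\le h_k-\tfrac12\gamma_1\eta_kh_k^{1-\theta}\le(1-2/k)h_k,$$
where the last step uses $h_k\to0$. Thus $H_{k+1}\le(1+1/k)^2(1-2/k)H_k\le H_k$. If instead $H_k<M$, then (2) gives $H_{k+1}\le4M+2a^2LD^2$. Therefore $(H_k)$ is bounded. ∎

Taking $K=\rho=0$ gives the following special case.

**Corollary 3.4 (Hadamard manifolds).** *If $\mathcal M$ is Hadamard and Assumptions 1 and 2 hold, then for every $a\ge2$ RFW-OL($a$) stops at $x^\star$ or satisfies $h_k=O(k^{-1/(1-\theta)})$.*

## 4 Exact rates on spherical polygons

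### 4.1 The instance

Fix $r\in(0,\pi/2]$. On $\mathbb S^2$ we use the coordinates
$$\chi(t,y):=(\cos y\cos t,\ \cos y\sin t,\ \sin y),\qquad|t|<\pi,\quad|y|<\pi/2,$$
in which the metric is $\cos^2y\,dt^2+dy^2$. For $\varepsilon\in(0,1]$, define
$$\begin{aligned}\mathcal X_\varepsilon&:=\{\chi(t,y):|t|\le r,\ 0\le\tan y\le\varepsilon\cos t\},\\ f(\chi(t,y))&:=\tfrac12(t^2+y^2)+\tfrac18\,y\,(r^2-2t^2).\end{aligned}\tag{5}$$
The feasible set is a geodesic quadrilateral for $r<\pi/2$ and a lune for $r=\pi/2$. The problem is invariant under $t\mapsto-t$. Put
$$x^\star:=\chi(0,0),\qquad E:=\{\chi(t,0):|t|\le r\},\qquad\nu:=r^2/8,\qquad x_k=\chi(t_k,y_k).$$

In the orthonormal frame $(\partial_t/\cos y,\partial_y)$, the gradient of $f$ has components
$$A=\frac{t\,(1-y/2)}{\cos y},\qquad B=\nu+y-\frac{t^2}4.\tag{6}$$
Let $\Lambda$ be the smooth function on $(-1,1]$ with $\Lambda(\cos\ell)=\ell/\sin\ell$. If $\ell=d(x,z)<\pi$, the standard formulas for the sphere give
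$$\Phi(x,z)=\Lambda(x^\top z)\,\operatorname{grad}f(x)^\top z,\tag{7}$$
$$\operatorname{Exp}_x(\eta\operatorname{Log}_xz)=\frac{\sin((1-\eta)\ell)}{\sin\ell}\,x+\frac{\sin(\eta\ell)}{\sin\ell}\,z.\tag{8}$$

We call a schedule *admissible* if
$$\eta_0=1,\qquad\eta_k\to0,\qquad b_k:=\frac1{\eta_k}-\frac1{\eta_{k-1}}\in\big(0,\tfrac12\big]\quad(k\ge1).\tag{9}$$
The schedule $a/(k+a)$ is admissible for $a\ge2$, with $b_k=1/a$. So is the log-adaptive rule of [19], for which $1/\eta_k=1+k/(2+\log(k+1))$.

Since $\eta_0=1$, the first step may land on $E$. The cubic term in (5) is there to prevent this for suitable initial points.

**Lemma 4.1.** *For all sufficiently small $\varepsilon$, the following statements hold.*

1. *The eigenvalues of $\operatorname{Hess}f$ lie in $[1/5,2]$ on $\mathcal X_\varepsilon$. Assumptions 1 and 2 hold with $\theta=1/2$, $F=E$, and $r_F=r$.*
2. *There is a nonempty, relatively open set $U\subset\mathcal X_\varepsilon\cap\{t>3r/4\}$ such that every run with $x_0\in U$ and an admissible schedule has $y_k>0$ for all $k\ge1$. In particular, it never stops.*

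*Proof.* In ambient coordinates $(X,Y,Z)$, the set $\mathcal X_\varepsilon$ is the intersection of $\mathbb S^2$ with the convex cone
$$0\le Z\le\varepsilon X,\qquad|Y|\cos r\le X\sin r.$$
By (8), it contains the minimizing geodesic between any two of its points that are not antipodal. The only possible antipodal pair is $(0,\pm1,0)$ for $r=\pi/2$, and $E$ joins these points. Hence $\mathcal X_\varepsilon$ is weakly convex. It also avoids $-x^\star$.

The Christoffel symbols vanish at $y=0$. Along $E$ the Hessian is therefore
$$\begin{pmatrix}1&-t/2\\-t/2&1\end{pmatrix},$$
with eigenvalues in $[1-\pi/4,1+\pi/4]\subset(1/5,2)$. The Hessian bounds follow by continuity. For every $\varepsilon\le1$, (7) gives
$$\Phi(x^\star,\chi(t,y))=\Lambda(\cos y\cos t)\,\nu\sin y\ge\tfrac\nu2\,y\ge\tfrac\nu2\,d(\chi(t,y),E)\quad\text{on }\mathcal X_\varepsilon.\tag{10}$$
Strong convexity now yields $f(x)\ge d(x,x^\star)^2/10$, while $f(x^\star)=0$. This proves part 1, with $\mathcal N$ the equator.

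For part 2, take $\bar x=\chi(\bar t,0)$ with $3r/4<\bar t<r$. Its gradient components are $\bar t$ and $\bar B<-r^2/64$. By (7),
$$\Phi(\bar x,\chi(t,y))=\Lambda\big(\cos y\cos(t-\bar t)\big)\big(\bar t\cos y\sin(t-\bar t)+\bar B\sin y\big).$$
On $E$ this equals $\bar t(t-\bar t)$ and is minimized at $t=-r$. The partial derivatives at $(-r,0)$ are
$$\partial_t\Phi=\bar t,\qquad\partial_y\Phi=\bar B\,\frac{r+\bar t}{\sin(r+\bar t)}<0.$$
If $r<\pi/2$, moving along the side $t=-r$ decreases $\Phi$. If $r=\pi/2$, the upper boundary leaves $(-r,0)$ in the direction $(1,\varepsilon)$. Moving along it decreases $\Phi$ provided we choose $\bar t$ close enough to $\pi/2$.

In both cases $\min_{\mathcal X_\varepsilon}\Phi(\bar x,\cdot)<\min_E\Phi(\bar x,\cdot)$. Since $-\bar x\notin\mathcal X_\varepsilon$, this strict inequality persists on a neighborhood $U$ of $\bar x$. For $x_0\in U$, we get $x_1=z_0\notin E$. Finally, if $k\ge1$ and $y_k>0$, then $d(x_k,z_k)<\pi$ and $\eta_k<1$, so (8) gives $y_{k+1}>0$. ∎

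### 4.2 One-step estimates

Away from $t=0$, a thin feasible set behaves like the interval $[-r,r]$.

**Lemma 4.2 (Steps far from the minimizer).** *Given $\tau,\omega>0$, the following holds for all sufficiently small $\varepsilon$. Let $x=\chi(t,y)\in\mathcal X_\varepsilon$ with $t\ge\tau$, let $v$ be any oracle solution at $x$, and let $\eta\in[0,1]$. Then the $t$-coordinate $t^+$ of $\operatorname{Exp}_x(\eta v)$ satisfies*
$$|t^+-(1-\eta)t+\eta r|\le\omega.$$

*Proof.* Otherwise there are counterexamples $(x^j,v^j,\eta^j)$ with $\varepsilon_j\to0$. Choose $\bar v^j\in\mathcal V(x^j)$ with endpoint $\chi(-r,0)$. All these vectors have norm at most $\pi$, so we may pass to limits $x=\chi(t,0)$, $v$, $\bar v$, $\eta$, with $t\ge\tau$.

The geodesics generated by $v$ and $\bar v$ lie in $\bigcap_j\mathcal X_{\varepsilon_j}=E$. Hence $\bar v=-(r+t)\partial_t$, and $v=\mu\,\partial_t$ with $\mu\ge-(r+t)$. Oracle optimality passes to the limit and gives $t\mu\le-t(r+t)$. Thus $v=\bar v$, and the limit satisfies $t^+=(1-\eta)t-\eta r$. This is a contradiction. ∎

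Near $x^\star$, the oracle is described by $\psi:=-\kappa'$. The Taylor series $\psi(s)=\frac23s+\frac4{45}s^3+\cdots$ converges for $|s|<\pi$, and all its odd coefficients are positive. Therefore $\psi$ is an increasing convex bijection from $[0,\pi)$ to $[0,\infty)$. The ratios $\psi(s)/s$ and $s\psi'(s)/\psi(s)$ are also strictly increasing. Since $\psi(\pi/2)=\pi/2$ and $\psi'(\pi/2)=2$, for $0\le s\le\pi/2$ we have
$$\tfrac23s+\tfrac4{45}s^3\le\psi(s)\le s,\qquad s\psi'(s)\le2\psi(s),\qquad1-\kappa(s)\le\tfrac12s\psi(s)\le\tfrac34\psi(s)^2.\tag{11}$$

For $u>0$ and $w\ge0$, the maximizer of $us+w\kappa(s)$ over $|s|\le r$ is
$$S(u,w):=\min\{r,\psi^{-1}(u/w)\},\qquad S(u,0):=r.$$
The function $S$ is continuous and nonincreasing in $w$. It is concave and nondecreasing in $u$. Since $\psi(2\delta)/\delta\to4/3<1/0.73$ as $\delta\to0$, we can fix $\delta$ with
$$0<\delta\le r/8,\qquad S(\delta,0.73)>2\delta.\tag{12}$$

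For an admissible schedule and $k\ge1$, introduce
$$u_k:=\frac{|t_k|}{\eta_{k-1}},\qquad w_k:=\frac{\nu\sin y_k}{\eta_{k-1}},\qquad\lambda_k:=\frac{(1-\eta_k)\eta_{k-1}}{\eta_k}=1-(1-b_k)\eta_{k-1},$$
and set $\lambda_0:=0$. We have $\eta_{k-1}/\eta_k=1+b_k\eta_{k-1}\le3/2$ and $\eta_{k-1}/2\le1-\lambda_k\le\eta_{k-1}$. It follows that $1-\lambda_{k-1}\le3(1-\lambda_k)$. Hence, for $k\ge1$,
$$0\le\lambda_k\le1-\tfrac12\eta_{k-1},\qquad1-\lambda_k\lambda_{k-1}\le4(1-\lambda_k).\tag{13}$$

In the next lemma and in Section 4.3, the constants in $O(\cdot)$ depend only on $r$ and the fixed $\delta$. They do not depend on $\varepsilon$ or on the schedule.

**Lemma 4.3 (Steps near the minimizer).** *There is $\bar\eta\in(0,1)$, independent of $\varepsilon$ and of the admissible schedule, with the following property. Suppose that $\eta_k\le\bar\eta$, $\delta\le u_k\le2r$, and $0<w_k\le1$. Then $z_k=\chi(-s_k\operatorname{sign}t_k,0)$, where*
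$$s_k=S(\tilde u_k,w_k),\qquad\tilde u_k=u_k+O(\eta_k),\qquad\tilde u_k\ge\delta/2.\tag{14}$$
*Moreover,*
$$u_{k+1}=|s_k-\lambda_ku_k+\zeta_k|,\qquad\zeta_k=O(\eta_k^2),\tag{15}$$
$$\log\frac{w_{k+1}}{w_k}=\eta_k\big(b_k-\kappa(s_k)\big)+O(\eta_k^2).\tag{16}$$

*Proof.* By symmetry, assume $t_k>0$. The hypotheses give $t_k,y_k=O(\eta_k)$. By (10), Lemma 2.1 applies to $\mathcal X_1$. For small $\bar\eta$, all minimizers of $\Phi(x_k,\cdot)$ over $\mathcal X_1$ therefore lie in $E$. Since $E\subset\mathcal X_\varepsilon\subset\mathcal X_1$, the same is true over $\mathcal X_\varepsilon$.

By (7), with $A,B$ evaluated at $x_k$,
$$-\Phi(x_k,\chi(-s,0))=\Lambda\big(\cos y_k\cos(s+t_k)\big)\big(A\sin(s+t_k)+B\sin y_k\cos(s+t_k)\big).$$
By (6), $A/\eta_{k-1}=u_k+O(\eta_k)$ and $B\sin y_k/\eta_{k-1}=w_k+O(\eta_k)$. After division by $\eta_{k-1}$, the displayed function is thus $u_ks+w_k\kappa(s)+O(\eta_k)$ in the norm of $C^1[-r,r]$. Its derivative is
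$$u_k+R(s)-w_k\psi(s),\qquad R(s)=O(\eta_k).$$
Choose $\bar\eta$ so that $|R|\le\delta/2$. The derivative is then positive on $[-r,0]$, so any maximizer $s_k$ is positive. Put $\tilde u_k=u_k+R(s_k)$. Optimality gives $w_k\psi(s_k)\le\tilde u_k$, with equality if $s_k<r$. This proves (14).

Let $t^+$ be the $t$-coordinate after a step of size $\eta$ from $\chi(t,y)$ toward $\chi(-s,0)$. The function $t^+-(1-\eta)t+\eta s$ is smooth for $(t,y)$ near the origin, $|s|\le r$, and $\eta\in[0,1]$. It is even in $y$, and it vanishes when $y=0$ or $\eta=0$. It is therefore $O(\eta y^2)$. Dividing by $\eta_k$ gives (15).

Finally, $d(x_k,z_k)=s_k+O(\eta_k)$. The third coordinate of (8), together with (4), yields
$$\frac{\sin y_{k+1}}{\sin y_k}=1-\eta_k\kappa(s_k)+O(\eta_k^2).$$
Multiplying by $\eta_{k-1}/\eta_k=1+b_k\eta_k+O(\eta_k^2)$ proves (16). ∎

### 4.3 An invariant region

If $u_k$ were much smaller than $w_k$, the oracle would return a point near $x^\star$, and the distance to $E$ would contract at nearly the Euclidean rate. The next result keeps $u_k$ away from zero for the whole run.

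**Proposition 4.4.** *There is $\varepsilon_0=\varepsilon_0(r)>0$ with the following property. If $\varepsilon\le\varepsilon_0$, then every run with $x_0\in U$ and an admissible schedule satisfies, for all $k\ge1$,*
$$\delta\le u_k\le r-\lambda_{k-1}\delta+\tfrac18r\eta_{k-1},\qquad0<w_k\le0.73.\tag{17}$$
*Moreover, the expression inside the absolute value in (15) is positive for all large $k$.*

*Proof.* Take $\eta_*\le\bar\eta$ small enough to absorb the $O(\cdot)$ terms below. Then take $\varepsilon_0$ so small that $\nu\varepsilon_0\le\eta_*/2$, Lemma 4.1 applies, and Lemma 4.2 applies with $\tau=\delta\eta_*$ and $\omega=r\eta_*^2/8$.

Call step $k$ *early* if $\eta_k>\eta_*$, and *late* otherwise. Since $\sin y\le\varepsilon$ on $\mathcal X_\varepsilon$, an early step gives $w_{k+1}\le1/2$. Positivity of $w_k$ follows from Lemma 4.1.

Step $0$ is early, and Lemma 4.2 gives $r-\omega\le u_1\le r$. So (17) holds for $k=1$. Assume that it holds up to $k$, and note that it implies $u_k\le2r$. At a late step Lemma 4.3 applies. At an early step $|t_k|\ge\delta\eta_*$, so Lemma 4.2 applies, and we set $s_k:=r$. In both cases,
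$$u_{k+1}=|\hat u|,\qquad\hat u:=s_k-\lambda_ku_k+\zeta_k,\qquad|\zeta_k|\le r\eta_k/8.$$

*Bounds on $u_{k+1}$.* If $s_k=r$, then (17), (13), and $\delta\le r/8$ give
$$\hat u\ge(1-\lambda_k)r+\lambda_k\lambda_{k-1}\delta-\frac{r\eta_{k-1}}4\ge\delta+(1-\lambda_k)(r-4\delta)-\frac{r\eta_{k-1}}4\ge\delta.$$
If $s_k<r$, the step is late and $\tilde u_k=w_k\psi(s_k)\le0.73\,r$. Hence $u_k\in[\delta,3r/4]$. Since $S$ is nonincreasing in $w$ and $S(\cdot,0.73)$ is Lipschitz,
$$\hat u\ge S(u_k,0.73)-u_k-O(\eta_k).$$
The function $S(u,0.73)-u$ is concave. It exceeds $\delta$ at $u=\delta$ by (12), and it equals $r/4>\delta$ at $u=3r/4$. Thus $\hat u\ge\delta$ in this case too. Consequently
$$\delta\le u_{k+1}=\hat u\le r-\lambda_k\delta+r\eta_k/8.$$

*Bound on $w_{k+1}$.* We may assume that step $k$ is late. If $w_k\le0.72$, then (16) gives $w_{k+1}\le0.73$.

Suppose that $w_k>0.72$. Then step $k-1$ was late as well, and (16) gives $w_{k-1}\ge0.72-O(\eta_k)$. By (14), $u_{k-1}\ge0.72\,\psi(s_{k-1})-O(\eta_k)$. We have shown that $\hat u>0$ at step $k-1$, so (11) yields
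$$u_k=s_{k-1}-u_{k-1}+O(\eta_k)\le\max_{s\ge0}\,(0.52\,s-0.064\,s^3)+O(\eta_k).$$
The maximum equals $\frac23\cdot0.52\cdot\sqrt{65/24}<0.571$. Hence $\tilde u_k\le0.576$ and $\psi(s_k)\le\tilde u_k/w_k\le0.8$. By (11), $\kappa(s_k)\ge0.52$. Since $b_k\le1/2$, equation (16) gives $w_{k+1}\le w_k$. This completes the induction. ∎

### 4.4 Exact orders of convergence

From now on, fix $\varepsilon\le\varepsilon_0(r)$ and the set $U$ of Lemma 4.1. Neither depends on the schedule. By Proposition 4.4, Lemma 4.3 applies for all large $k$ along any admissible run from $U$. From (5) and (17) we obtain
$$h_k=\tfrac12\eta_{k-1}^2u_k^2+(1+o(1))\,\eta_{k-1}w_k,\qquad\delta\le u_k\le2r.\tag{18}$$
Also, by (14) and $\psi(r)\le r$, for large $k$,
$$w_k\le\delta/(2r)\quad\Longrightarrow\quad s_k=r.\tag{19}$$

**Theorem 4.5 (Exact open-loop rates).** *Let $r\in(0,\pi/2]$ and $a\ge2$. Run RFW-OL($a$) on problem (5) from any $x_0\in U$, with any exact oracle solutions.*

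1. *If $ar\cot r\ge1$, then $h_k=\Theta\big(k^{-\min\{2,\,ar\cot r\}}\big)$.*
2. *If $ar\cot r<1$, let $\bar s\in(0,r)$ solve $a\bar s\cot\bar s=1$. Then $d(z_k,x^\star)\to\bar s$ and*
$$\lim_{k\to\infty}k\,h_k=\frac{a\bar s}{2\psi(\bar s)}=\frac{a^3\bar s^2}{2(a^2\bar s^2-a+1)}>0.\tag{20}$$

*Proof.* For part 1, set $q_k:=k^{a\kappa(r)-1}w_k$, so that $q_k\ge w_k$. Since $b_k=1/a$, equation (16) gives
$$\log q_{k+1}-\log q_k=\eta_k\big(\kappa(r)-\kappa(s_k)\big)+O(k^{-2}).$$
The first term is nonpositive and the second is summable. Hence $q_k$ converges to a finite nonnegative limit.

If this limit were zero, then $w_k\to0$, and (19) would give $s_k=r$ for large $k$. The same identity would then show that $\log q_k$ converges, a contradiction. Thus $\eta_{k-1}w_k=\Theta(k^{-a\kappa(r)})$, and (18) proves part 1.

For part 2, let $W(s):=s/(2\psi(s))$. This function decreases strictly on $(0,r]$ from $W(0+)=3/4$. For $0\le w<3/4$, define
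$$\sigma(w):=\max\{s\in(0,r]:w\le W(s)\},\qquad T_w(u):=S(u,w)-u.\tag{21}$$
The function $\sigma$ is continuous. By (14)–(17) and uniform continuity of $S$ on compact sets,
$$s_k-S(u_k,w_k)\to0,\qquad u_{k+1}-T_{w_k}(u_k)\to0,\qquad w_{k+1}-w_k\to0.$$

Let $w$ be a cluster point of $(w_k)$. Let $\mathcal A$ be the set of $u$ such that $(u,w)$ is a cluster point of $(u_k,w_k)$. This set is nonempty, compact, and contained in $[\delta,2r]$. If $(u_{k_j},w_{k_j})\to(u,w)$, then a subsequence of $u_{k_j-1}$ converges to some $u'\in\mathcal A$ with $T_w(u')=u$. Hence $\mathcal A\subseteq T_w(\mathcal A)$. Lemma A.1 gives $S(u,w)=\sigma(w)$ on $\mathcal A$. Since $w$ was an arbitrary cluster point, $s_k-\sigma(w_k)\to0$.

Equation (16) now reads
$$\log w_{k+1}-\log w_k=\eta_k\big(1/a-\kappa(\sigma(w_k))+o(1)\big).$$
Put $\bar w:=W(\bar s)$. The function $1/a-\kappa(\sigma(w))$ is nonincreasing, positive for $w<\bar w$, and negative for $w>\bar w$. Fix any open interval around $\bar w$. For large $k$, whenever $w_k$ lies outside it, $\log w_k$ moves toward $\log\bar w$ by at least a constant multiple of $\eta_k$. The increments tend to zero and $\sum_k\eta_k=\infty$, so $w_k\to\bar w$.

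It follows that $s_k\to\bar s$, and (18) gives $kh_k\to a\bar w$. The second expression in (20) comes from the identity $s\psi(s)=s^2+\kappa(s)^2-\kappa(s)$. ∎

On the lune, part 2 applies to every $a\ge2$. In fact, no admissible schedule improves on the order $1/k$ there.

**Theorem 4.6 (One instance for all admissible schedules).** *Let $r=\pi/2$. For every schedule satisfying (9), every run of RFW on problem (5) from $x_0\in U$ has $h_k=\Theta(\eta_k)$. In particular, $\liminf_kkh_k>0$.*

*Proof.* By (17) and (18), it suffices to show that $\liminf_kw_k>0$. Write $x_k=(X_k,Y_k,Z_k)$. Then $X_k\to1$, and
$$\hat w_k:=\frac{w_k}{X_k}=\frac{\nu}{\eta_{k-1}}\cdot\frac{Z_k}{X_k}$$
satisfies $\hat w_{k+1}/\hat w_k\to1$ by (16).

If $k$ is large and $\hat w_k\le\delta/(2r)$, then (19) gives $z_k=(0,\pm1,0)$. By (8), such a step preserves $Z_k/X_k$, so $\hat w_{k+1}\ge\hat w_k$. If instead $\hat w_k>\delta/(2r)$, then $\hat w_{k+1}\ge\delta/(4r)$ for large $k$. Hence $\liminf_k\hat w_k>0$. The last claim follows because (9) implies $\eta_k\ge2/(k+2)$. ∎

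**Remark 4.7 (The standard schedules).** For $a=2$, the exponent in Theorem 4.5 is below $2$ for every $r>0$. It equals $1$ once $r\ge1.165\ldots$, and beyond this threshold $kh_k\to1.225\ldots$. For $a=4$, the exponent is $2$ for $r\le1.165\ldots$ and $1$ for $r\ge1.393\ldots$.

**Remark 4.8 (Comparison with the flat metric).** Equip the coordinate region in (5) with the metric $dt^2+dy^2$. For small $\varepsilon$, the region is convex, $f$ is strongly convex, and Assumption 2 holds. Corollary 3.4 then gives $O(k^{-2})$ for every $a\ge2$. On $\mathcal X_\varepsilon$, the flat and spherical metrics differ by a factor of at most $1+\varepsilon^2$. The loss of rate is therefore caused by curvature alone.

## 5 Sharpness of the exponent

It remains to show that the term $1/(1-\theta)$ in (1) cannot be increased.

**Proposition 5.1 (The error-bound exponent).** *Let $a\ge2$, $\theta\in(0,1/2]$, $p=1/\theta$, and $q>0$. Choose $\beta\in(0,1)$ outside the countable field $\mathbb Q(a)$. In $\mathbb R^2$, consider*
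$$f(t,y)=\frac{t^2}2+\frac{|y|^p}p,\qquad\mathcal X=q\cdot\operatorname{conv}\{(-3,2),(3,2),(\beta,-1)\}.$$
*The minimizer $0$ is an interior point, and Assumptions 1 and 2 hold with exponent $\theta$ and $F=\mathcal X$. If $x_0\ne0$ and the oracle returns vertices, then RFW-OL($a$) never stops and*
$$\limsup_{k\to\infty}k^{1/(1-\theta)}h_k>0.$$

*Proof.* The barycentric coordinates of the origin are $(\frac16+\frac\beta9,\frac16-\frac\beta9,\frac23)$, so it is an interior point. The assumptions follow from $\nabla f(0)=0$, $|t|\le(2f)^{1/2}$, and $|y|\le(pf)^\theta$. For $k\ge1$, the barycentric coordinates of $x_k=(t_k,y_k)$ lie in $\mathbb Q(a)$. Hence $x_k\ne0$.

Suppose that $h_k=o(\eta_k^{p/(p-1)})$, so that $|y_k|^{p-1}=o(\eta_k)$. If the lower vertex is selected at step $k$, comparison with the two upper vertices gives
$$2|t_k|\le3|t_k|+\beta t_k\le3|y_k|^{p-1}=o(\eta_k).$$
Then $t_{k+1}=(1-\eta_k)t_k+q\beta\eta_k\ge q\beta\eta_k/2$ for large $k$. So the lower vertex is not selected at step $k+1$.

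Thus, eventually, at least one of any two consecutive steps selects an upper vertex. Since $y_k\to0$ and $\eta_{k+1}/\eta_k\to1$,
$$y_{k+2}-y_k\ge(2-1-o(1))\,q\,\eta_k.$$
Summing over even $k$ contradicts the boundedness of $y_k$. ∎

A unique interior minimizer implies directional scaling [4, Proposition 5.8]. Proposition 5.1 therefore also shows that the exponent in [4, Theorem 4.4] is optimal.

**Corollary 5.2 (Worst-case exponent).** *Fix $a\ge2$, $\theta\in(0,1/2]$, and $r\in(0,\pi/2]$, and let $\alpha=\alpha(a,r,\theta)$. Consider all problems that satisfy Assumptions 1 and 2 with exponent $\theta$, sectional curvature at most $1$, and $r_F\le r$. Every infinite run of RFW-OL($a$) on such a problem has $h_k=O(k^{-\alpha})$. Some run on a two-dimensional problem in this class has $\limsup_kk^\alpha h_k>0$.*

*Proof.* The upper bound is Theorem 3.3. If $\max\{1,a\kappa(r)\}\le1/(1-\theta)$, use Theorem 4.5, noting that problem (5) satisfies the local error bound for every $\theta\le1/2$. Otherwise, use Proposition 5.1 with $q=r/4$. ∎

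Rescaling the metric gives the same conclusion for any curvature bound $K>0$. Since the example in Proposition 5.1 is flat, Corollary 3.4 is sharp as well.

## 6 Conclusion

At a sharp face, the worst-case exponent of RFW-OL($a$) is given by (1). On Hadamard manifolds, the error-bound rate of [4] extends to such faces for every $a\ge2$. Under a positive curvature bound with $\rho\le\pi/2$, it extends to the whole class if and only if $a\rho\cot\rho\ge1/(1-\theta)$. On a spherical lune, strong geodesic convexity and a sharp face do not guarantee any improvement over $1/k$ for the schedules in (9).

The results are asymptotic, and their constants depend on the instance. The spherical lower bounds are proved for an open set of initial points near a vertex, and they do not cover schedules outside (9), such as restarted ones. The radius $r_F$ determines the worst case, but an individual face may allow a faster rate. Finding the exact exponent for a given asymmetric or higher-dimensional face remains open.

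## Appendix A. A lemma on the limiting oscillation

**Lemma A.1.** *Let $0\le w<3/4$, and let $\sigma=\sigma(w)$ and $T=T_w$ be defined by (21). If $\mathcal A\subset(0,\infty)$ is nonempty and compact with $\mathcal A\subseteq T(\mathcal A)$, then $S(u,w)=\sigma$ for all $u\in\mathcal A$.*

*Proof.* If $2u<\sigma$, then $2u<r$ and $w<W(2u)$, so $S(u,w)>2u$. If $2u>\sigma$, then $2u>r$ or $w>W(2u)$, so $S(u,w)<2u$. By continuity,
$$T(u)>u\ \text{ for }u<\sigma/2,\qquad T(\sigma/2)=\sigma/2,\qquad T(u)<u\ \text{ for }u>\sigma/2.$$
Let $m=\min\mathcal A$ and $M=\max\mathcal A$. Choose $u',u''\in\mathcal A$ with $T(u')=m$ and $T(u'')=M$. Since $T(u')\le u'$ and $T(u'')\ge u''$, we have $u''\le\sigma/2\le u'$.

Suppose first that $\sigma<r$, so that $w=W(\sigma)$. For $u\le\sigma/2$ we have $S(u,w)=\psi^{-1}(u/w)\le\sigma$. By (11),
$$\partial_uS(u,w)\ge\frac1{w\psi'(\sigma)}=\frac{2\psi(\sigma)}{\sigma\psi'(\sigma)}\ge1.$$
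Thus $T$ is nondecreasing on $(0,\sigma/2]$, and $M=T(u'')\le\sigma/2$. This forces $u'=\sigma/2$ and hence $m=\sigma/2$. Therefore $\mathcal A=\{\sigma/2\}$, and $S(\sigma/2,w)=\sigma$.

Now suppose that $\sigma=r$. Then $S(u',w)=r$, so $m=r-u'\ge r-M$. Consequently
$$r-m\le M=S(u'',w)-u''\le r-u''\le r-m.$$
Equality holds throughout, so $u''=m$ and $S(m,w)=r$. Since $S$ is nondecreasing in $u$, it equals $r$ on all of $\mathcal A$. ∎
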